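# A Sharp Weight Condition for Strong Convergence of Truncated Averages of Infinitely Many Odd Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cho, and Qin solve finitely many equilibrium problems together with infinitely many fixed point problems by averaging, at step $n$, the first $n$ mappings with weights $\alpha_{i-1}-\alpha_i$. Strong convergence is enforced by a steepest descent term. We ask when this term can be removed. For odd nonexpansive mappings and even bifunctions in a Hilbert space, with constant relaxation and $\alpha_n\downarrow0$, we prove strong convergence without it whenever $\sum_n(\sum_{i\le n}i\alpha_i)^{-1}=\infty$. No weaker decreasing upper bound on $\alpha_n$ suffices, even for orthogonal linear operators. If $\limsup\alpha_{2n}/\alpha_n<1$, then convergence for all such data holds exactly when the symmetric random walk on $\mathbb Z$ with the same weights is recurrent. We give applications to a multiobjective least squares problem and to mean ergodic theory.

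## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. For $\Phi:C\times C\to\mathbb R$, put
$$\mathrm{EP}(\Phi)=\{x\in C:\Phi(x,y)\ge0\ \text{for all }y\in C\}.$$
All bifunctions are assumed to satisfy the usual conditions of [2, 3]: $\Phi(x,x)=0$, $\Phi(x,y)+\Phi(y,x)\le0$, $\limsup_{t\downarrow0}\Phi(x+t(z-x),y)\le\Phi(x,y)$, and $\Phi(x,\cdot)$ is convex and lower semicontinuous.

Consider bifunctions $\Phi_1,\dots,\Phi_m$ and nonexpansive mappings $T_1,T_2,\dots:H\to H$, with common solution set
$$\Omega=\bigcap_{i=1}^\infty\mathrm{Fix}(T_i)\cap\bigcap_{j=1}^m\mathrm{EP}(\Phi_j).$$
Let $J_j$ be a resolvent of $\Phi_j$ (see Lemma 2.1), and let $Z=\sum_j\gamma_jJ_j$, where $\gamma_j>0$ and $\sum_j\gamma_j=1$. Call $\{\alpha_n\}$ *admissible* if $1=\alpha_0>\alpha_1>\cdots$ and $\alpha_n\to0$, and write $w_i=\alpha_{i-1}-\alpha_i$. Fix $\sigma\in(0,1)$ and $\mu>0$. With constant relaxation $\sigma$, the method of Wang, Cho, and Qin [1] is
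$$x_{n+1}=\alpha_nx_n+\sigma\sum_{i=1}^nw_iT_ix_n+(1-\alpha_n)(1-\sigma)\bigl(Zx_n-\lambda_n\mu F(Zx_n)\bigr).\tag{1.1}$$
It combines a truncation of Bruck's infinite convex combination [4] with Yamada's steepest descent step [5].

**Theorem 1.1** (see [1]). *Suppose that $\Omega\neq\emptyset$, that $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and that $\mu<2\eta/\kappa^2$. If $\lambda_n\in(0,1)$, $\lambda_n\to0$, $\sum|\lambda_{n+1}-\lambda_n|<\infty$, and $\sum\lambda_n=\infty$, then (1.1) converges strongly to the point $x^*\in\Omega$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$.*

Without such a regularizing step, averaged iterations can fail to converge strongly, even for one mapping or two projections [6, 7]. The classical remedy is symmetry, which goes back to Baillon [8].

**Theorem 1.2** (Baillon, Bruck, and Reich [9]). *If $R:H\to H$ is odd and nonexpansive and $0<\theta<1$, then every orbit of $(1-\theta)I+\theta R$ converges strongly.*

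Accordingly, we call the data *symmetric* if
$$C=-C,\qquad\Phi_j(-x,-y)=\Phi_j(x,y),\qquad T_i(-x)=-T_ix.\tag{1.2}$$
For $\lambda_n=0$, the method commutes with translations, so the center of symmetry need not be known. In particular, all consistent affine problems are covered. We call an admissible sequence $\{\alpha_n\}$ *universal* if (1.1) with $\lambda_n=0$ converges strongly in every Hilbert space, for all symmetric data and every $x_1$.

Two earlier results bear on this property. First, if $\sum\alpha_n<\infty$, the truncation is a summable perturbation of a stationary iteration, and universality follows from Theorem 1.2; see [10] for arguments of this kind. This excludes even the choice $\alpha_n=1/(n+1)$. Second, if $Z=I$ and the $T_i$ are positive self-adjoint linear operators, then the steps of (1.1) form a decreasing sequence of positive contractions. All weights are then allowed, by the recent solution of Paszkiewicz's conjecture.

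**Theorem 1.3** (Ando, Miyamoto, and Ozawa [12]). *If $I\ge U_1\ge U_2\ge\cdots\ge0$ are self-adjoint linear operators, then $U_n\cdots U_1x$ converges strongly for every $x$.*

See [11] for earlier cases and [13] for related work on countably many projections. The proof of Theorem 1.3 uses spectral theory, and that of Theorem 1.2 uses stationarity. Neither tool is available for (1.1) in general.

We prove that $\{\alpha_n\}$ is universal whenever
$$\sum_{n=1}^\infty\frac1{\alpha_1+2\alpha_2+\cdots+n\alpha_n}=\infty.\tag{1.3}$$
This condition is sharp in two senses. If an admissible sequence violates (1.3), then some smaller admissible sequence is not universal. Moreover, under the regularity assumption
$$\limsup_{n\to\infty}\alpha_{2n}/\alpha_n<1,\tag{1.4}$$
condition (1.3) is necessary for the sequence itself. For example, $\alpha_n\sim(\log n)^b/n$ is universal exactly when $b\le1$.

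The counterexamples consist of orthogonal linear operators. Thus the threshold appears as soon as self-adjointness is dropped, and nonlinearity does not move it. The series (1.3) has the form of Shepp's recurrence test [14], and under (1.4) universality is indeed equivalent to the recurrence of a random walk. We do not classify every individual sequence that violates both (1.3) and (1.4); see Remark 3.11.

The convergence proof starts from the use of oddness in [8, 9] and compares the orbit at two times, in the spirit of Kobayashi [15]. The new step is to sum this comparison in two different ways and to find scales at which both truncation errors are small. As in [6, 16, 17], the counterexample moves a unit vector along the sphere with summable losses. Here the motion is produced by the omitted tail of the average.

## 2. Preliminaries

**Lemma 2.1** (see [2, 3]). *Let $\rho>0$. For each $x\in H$, there is exactly one point $Jx\in C$ such that*
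$$\rho\,\Phi(Jx,y)+\langle y-Jx,Jx-x\rangle\ge0,\quad\forall y\in C.$$
*The resolvent $J$ is firmly nonexpansive, that is, $2J-I$ is nonexpansive, and $\mathrm{Fix}(J)=\mathrm{EP}(\Phi)$.*

Define
$$B_i=I-\sigma T_i-(1-\sigma)Z,\qquad A_n=\sum_{i=1}^nw_iB_i,\qquad U_n=I-A_n.$$
For $\lambda_n=0$, the method (1.1) reads $x_{n+1}=U_nx_n$.

**Lemma 2.2.** *For symmetric data, each $B_i$ is odd and monotone, and*
$$\|B_ix\|^2\le(1+\sigma)\langle B_ix,x\rangle,\quad\forall x\in H.\tag{2.1}$$
*The mappings $Z$ and $U_n$ are odd and nonexpansive, and $\Omega=\{x:B_ix=0\text{ for all }i\}$.*

*Proof.* By (1.2) and the uniqueness in Lemma 2.1, each $J_j$ is odd. Hence
$$R_i=\frac{2\sigma T_i+(1-\sigma)(2Z-I)}{1+\sigma}$$
is odd and nonexpansive, and $B_i=\frac{1+\sigma}2(I-R_i)$. Thus $B_i$ is odd and monotone, and $U_n$ is a convex combination of $I,R_1,\dots,R_n$. Inequality (2.1) is equivalent to $\|R_ix\|\le\|x\|$.

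If $B_ix=0$, then $x$ is a convex combination, with positive coefficients, of $T_ix,J_1x,\dots,J_mx$. These vectors have norm at most $\|x\|$, so they all equal $x$ by strict convexity. The converse is clear. □

The next standard estimate follows by induction.

**Lemma 2.3.** *Let $S_n$ be nonexpansive and $y_{n+1}=S_ny_n$ for $n\ge k$. If $\{u_n\}$ is any sequence with $u_k=y_k$, then*
$$\|u_n-y_n\|\le\sum_{l\ge k}\|u_{l+1}-S_lu_l\|,\quad\forall n\ge k.$$

For an admissible sequence, we use two truncated second moments:
$$V(t)=\sum_{i\le t}i^2w_i,\qquad W(n)=\sum_{i=1}^\infty\min\{i,n\}^2w_i=V(n)+n^2\alpha_n.$$
Both are nondecreasing, and $V(2n)\le4W(n)$.

**Lemma 2.4.** *Condition (1.3) is equivalent to $\sum_n1/W(n)=\infty$, and to $\sum_k2^k/W(2^k)=\infty$. Under (1.4), it is also equivalent to $\sum_n1/V(n)=\infty$.*

*Proof.* Summation by parts gives $W(n)=\sum_{i=1}^n(2i-1)\alpha_{i-1}$. Therefore
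$$\sum_{i=1}^ni\alpha_i\le W(n)\le(3+\alpha_1^{-1})\sum_{i=1}^ni\alpha_i.$$
This and Cauchy condensation prove the first assertion. If $\alpha_{2n}\le\vartheta\alpha_n$ with $\vartheta<1$, then
$$V(2n)\ge V(n)+n^2(\alpha_n-\alpha_{2n})\ge(1-\vartheta)W(n).$$
Since also $V\le W$, the second assertion follows. □

**Lemma 2.5** (Chung and Fuchs [18]). *A symmetric irreducible random walk on $\mathbb Z$, whose steps have characteristic function $\varphi$, is recurrent if and only if $\int_0^1(1-\varphi(u))^{-1}du=\infty$.*

We now describe the operators used in the counterexample. Let $v:\mathbb R\to\mathbb R$ be smooth, with $v$ and each of its derivatives bounded. Let $\phi_\tau$ be the flow of the equation $\dot\xi=-v(\xi)$. The formula
$$E_v^\tau f=(f\circ\phi_\tau)\sqrt{\phi_\tau'}$$
defines a group of orthogonal operators on the real space $L^2(\mathbb R)$. Put
$$E_v=E_v^1,\qquad G_vf=-vf'-\tfrac12v'f.$$
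Fix a smooth function $\psi$ supported in $[0,1]$ with $\|\psi\|=1$, and write
$$\psi_p=\psi(\cdot-p),\qquad|v|_p=\max_{0\le l\le2}\ \sup_{[p,p+1]}|v^{(l)}|.$$
If $v$ is a constant $\nu$, then $E_\nu\psi_p=\psi_{p+\nu}$.

**Lemma 2.6.** *There is a constant $K_0$, depending only on $\psi$, such that*
$$\|(E_v-I-G_v)\psi_p\|\le K_0|v|_p^2.$$

*Proof.* The operator $G_v$ preserves $C_c^\infty(\mathbb R)$, and $\frac d{d\tau}E_v^\tau f=E_v^\tau G_vf$ on this space. Taylor's formula gives $\|(E_v-I-G_v)f\|\le\frac12\|G_v^2f\|$. Now take $f=\psi_p$ in
$$G_v^2f=v^2f''+2vv'f'+\bigl(\tfrac12vv''+\tfrac14(v')^2\bigr)f.\qquad\square$$

## 3. Main Results

We begin with five lemmas. In the first two, the data are symmetric and $x_{n+1}=U_nx_n$ for $n\ge n_*$, where the starting time $n_*\ge1$ is arbitrary. All time indices are at least $n_*$. Put
$$M=\|x_{n_*}\|,\qquad g_n=A_nx_n=x_n-x_{n+1},\qquad d_n=\langle g_n,x_n\rangle,\qquad L_n=\sum_{s\ge n}d_s,$$
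and, for $r\le s$,
$$D(r,s)=\|x_s-x_r\|^2,\qquad e_{r,s}=\sum_{r<i\le s}w_iB_ix_s.$$

**Lemma 3.1.** *We have*
$$\|g_n\|^2\le\sum_{i\le n}w_i\|B_ix_n\|^2\le(1+\sigma)d_n,\qquad\|x_{n+1}\|^2\le\|x_n\|^2-(1-\sigma)d_n.\tag{3.1}$$
*In particular, $\|x_n\|\le M$, $L_n\to0$, and $g_n\to0$. Moreover, for $r<s$,*
$$D(r,s)-D(r+1,s+1)\le4(d_r+d_s)+4M\|e_{r,s}\|,\tag{3.2}$$
$$2D(r,s)-D(r+1,s)-D(r,s+1)\le4(d_r+d_s)+4M\|e_{r,s}\|.\tag{3.3}$$

*Proof.* The first part of (3.1) follows from the Cauchy–Schwarz inequality and (2.1). The second follows by expanding $\|x_n-g_n\|^2$.

Since $A_r$ is odd and monotone, $\langle A_rx+A_ry,x+y\rangle\ge0$. Equivalently,
$$\langle A_rx-A_ry,x-y\rangle\le2\langle A_rx,x\rangle+2\langle A_ry,y\rangle.$$
By (2.1), we have $\langle A_rx_s,x_s\rangle\le d_s$. Also, $g_s-g_r=A_rx_s-A_rx_r+e_{r,s}$. With $u=x_s-x_r$, we obtain
$$2\langle u,g_s-g_r\rangle\le4(d_r+d_s)+4M\|e_{r,s}\|.$$
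The left side of (3.2) equals $2\langle u,g_s-g_r\rangle-\|g_s-g_r\|^2$. The left side of (3.3) equals $2\langle u,g_s-g_r\rangle-\|g_r\|^2-\|g_s\|^2$. Both inequalities follow. □

For $N\ge n_*$, let $\Delta_N=\max_{N\le s\le2N}\|x_s-x_N\|$ and
$$P_N=\frac{V(2N)}N\sum_{s=N}^{2N-1}d_s,\qquad Q_N=\max_{1\le h\le N}\sum_{r\ge N}\sqrt{(\alpha_r-\alpha_{r+h})\,d_{r+h}}.\tag{3.4}$$
The quantity $P_N$ measures the effect of the mappings that enter up to time $2N$. The quantity $Q_N$ measures the effect of those that enter after time $N$.

**Lemma 3.2.** *For $t<N$,*
$$\Delta_N^2\le8L_N+6MQ_N,\tag{3.5}$$
$$\|x_t-x_N\|^2\le4L_t+10M\Delta_N+6M\sqrt{P_N}.\tag{3.6}$$

*Proof.* By (3.1) and the Cauchy–Schwarz inequality,
$$\|e_{r,s}\|\le\sqrt{2(\alpha_r-\alpha_s)d_s}.\tag{3.7}$$
Fix $1\le h\le N$, put $s=r+h$ in (3.2), and sum over $r\ge N$. Since $g_n\to0$, we have $D(r,r+h)\to0$. Thus the left sides add up to $D(N,N+h)$, and (3.5) follows.

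Next, sum (3.3) over the rectangle $t\le r<N$, $N\le s<2N$. The left sides add up to
$$\sum_{s=N}^{2N-1}\bigl[D(t,s)-D(N,s)\bigr]+\sum_{r=t}^{N-1}\bigl[D(r,N)-D(r,2N)\bigr].\tag{3.8}$$
All distances between iterates are at most $2M$. Hence
$$D(t,s)\ge D(t,N)-4M\Delta_N,\qquad D(N,s)\le2M\Delta_N,\qquad D(r,N)-D(r,2N)\ge-4M\Delta_N.$$
So (3.8) is at least $N\bigl(D(t,N)-10M\Delta_N\bigr)$.

On the right sides, the terms $4(d_r+d_s)$ contribute at most $4NL_t$. For fixed $s$, an index $i$ occurs in $e_{r,s}$ for at most $i$ values of $r$. Therefore
$$\sum_{r=t}^{N-1}\|e_{r,s}\|\le\sum_{i\le s}iw_i\|B_ix_s\|\le\sqrt{2V(2N)d_s}.$$
The sum of the last expression over $N\le s<2N$ is at most $N\sqrt{2P_N}$. Division by $N$ gives (3.6). □

**Lemma 3.3.** *Assume (1.3). For every summable sequence $d_n\ge0$, the quantities (3.4) satisfy $\liminf_{N\to\infty}(P_N+Q_N)=0$.*

*Proof.* Partition the positive integers into the sets
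$$\Gamma_q=\{k\ge1:2^{-q-1}<\alpha_{2^k}\le2^{-q}\},\qquad q\ge0.\tag{3.9}$$
Taking any undefined initial terms $d_s$ to be zero, put
$$\ell_k=\sum_{2^k\le s<2^{k+2}}d_s,\qquad\Lambda_q=\sum_{k\in\Gamma_q}\ell_k,\qquad y_q=\sum_{j\ge0}2^{-j/2}\sqrt{\Lambda_{q+j}}.$$
Then $\sum_q\Lambda_q=\sum_k\ell_k<\infty$. Minkowski's inequality gives $\sum_qy_q^2<\infty$.

Let $N=2^K$ with $K\in\Gamma_q$, and let $1\le h\le N$. Every $r\ge N$ lies in a block $[2^k,2^{k+1})$ with $k\ge K$, and then $k\in\Gamma_{q+j}$ for some $j\ge0$. Let $X_j$ be the set of those $r\ge N$ that correspond to a given $j$. On $X_j$ we have $\alpha_r\le2^{-q-j}$. Since $\sum_{r\ge a}(\alpha_r-\alpha_{r+h})\le h\alpha_a$ for every $a$, it follows that
$$\sum_{r\in X_j}(\alpha_r-\alpha_{r+h})\le N2^{-q-j},\qquad\sum_{r\in X_j}d_{r+h}\le\Lambda_{q+j}.$$
Applying the Cauchy–Schwarz inequality on each $X_j$, we obtain
$$Q_{2^K}^2\le2^{K-q}y_q^2,\qquad K\in\Gamma_q.\tag{3.10}$$

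Suppose that the conclusion fails. Then there is $\varepsilon>0$ such that every large $K$ satisfies $P_{2^K}\ge\varepsilon$ or $Q_{2^K}\ge\varepsilon$.

In the first case, $V(2N)\le4W(N)$ gives $2^K/W(2^K)\le4\ell_K/\varepsilon$. These terms have a finite sum.

In the second case, let $K\in\Gamma_q$. From $W(N)\ge N^2\alpha_N$ and (3.10),
$$\frac{2^K}{W(2^K)}\le2^{q+1-K}\le\frac{2y_q^2}{\varepsilon^2}.$$
For fixed $q$, the middle terms are distinct powers of two, so their sum is at most $4y_q^2/\varepsilon^2$. This is summable in $q$.

Hence $\sum_K2^K/W(2^K)<\infty$, which contradicts Lemma 2.4. □

The remaining two lemmas prepare the converse.

**Lemma 3.4.** *If $\sum_n1/V(n)<\infty$, there are integers $1=n_0<n_1<\cdots$ such that*
$$V(n_j)\ge2V(2n_{j-1})\quad(j\ge1),\qquad\sum_j\frac{n_{j+1}}{V(n_j)}<\infty.\tag{3.11}$$

*Proof.* The function $V$ is unbounded. Given $n_{j-1}$, let $k_j$ be the least integer with $V(k_j)\ge2V(2n_{j-1})$. Put $n_j=k_j$ if $V(4k_j)\ge2V(2k_j)$, and $n_j=2k_j$ otherwise. The first part of (3.11) holds, and it implies $n_j>2n_{j-1}$.

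We claim that $V(n_{j+1}/8)\le4V(n_j)$ for $j\ge1$. If $n_j=k_j$, then $k_{j+1}\le4n_j$, so $n_{j+1}\le8n_j$ and the claim holds. If $n_j=2k_j$, then $V(2n_j)<2V(n_j)$. Since $n_{j+1}/8<k_{j+1}$, we get
$$V(n_{j+1}/8)<2V(2n_j)<4V(n_j).$$
Consequently, for large $j$,
$$\frac{n_{j+1}}{V(n_j)}\le64\int_{n_{j+1}/16}^{n_{j+1}/8}\frac{dt}{V(t)}.$$
The intervals of integration are disjoint, and $\int_1^\infty dt/V(t)<\infty$. □

**Lemma 3.5.** *Let $\{\beta_n\}$ be an admissible sequence that violates (1.3). Then there is an admissible sequence $\alpha_n\le\beta_n$ for which $\sum_n1/V(n)<\infty$.*

*Proof.* Let $V_\beta$ and $W_\beta$ be the moments of $\{\beta_n\}$, and define $\Gamma_q$ by (3.9) with $\beta$ in place of $\alpha$. Call $k\ge1$ *exceptional* if $4^k\beta_{2^k}>V_\beta(2^k)$. Whenever $\Gamma_q$ contains an exceptional index, let $k_q$ be the least one, and put
$$\omega_{2^k}=2^{-q-(k-k_q)/2}\qquad(k\in\Gamma_q,\ k\ge k_q).$$
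Put $\omega_i=0$ for all other $i$.

The total mass assigned by $\Gamma_q$ is at most $4\cdot2^{-q}$. If some of it lies beyond $n$, then $2^{-q}<2\beta_n$. Hence $\sum_{i>n}\omega_i\le16\beta_n$. Define
$$\alpha_0=1,\qquad\alpha_n=\frac{\beta_n}2+\frac1{32}\sum_{i>n}\omega_i\quad(n\ge1).$$
This sequence is admissible, $\alpha_n\le\beta_n$, and $w_i\ge\frac12(\beta_{i-1}-\beta_i)+\omega_i/32$.

If $k$ is not exceptional, then $V(2^k)\ge V_\beta(2^k)/2\ge W_\beta(2^k)/4$. For the exceptional indices, use $V(2^k)\ge4^k\omega_{2^k}/32$ and $W_\beta(2^{k_q})\le2\cdot4^{k_q}2^{-q}$. These give
$$\sum_{k\in\Gamma_q,\ k\ge k_q}\frac{2^k}{V(2^k)}\le128\cdot2^{q-k_q}\le256\,\frac{2^{k_q}}{W_\beta(2^{k_q})}.$$
By Lemma 2.4, $\sum_k2^k/W_\beta(2^k)<\infty$. Thus $\sum_k2^k/V(2^k)<\infty$, and condensation finishes the proof. □

We can now prove the convergence theorem.

**Theorem 3.6.** *Let the data be symmetric, and let $\{\alpha_n\}$ be admissible and satisfy (1.3). Let $F:H\to H$ be Lipschitzian, $\lambda_n\ge0$, and $\sum\lambda_n<\infty$. Then, for every $x_1\in H$, the sequence (1.1) converges strongly to a point $x^*\in\Omega$. If $\lambda_n=0$ for all $n$, then*
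$$\|x_n-x^*\|^2\le\frac4{1-\sigma}\bigl(\|x_n\|^2-\|x^*\|^2\bigr).\tag{3.12}$$
*If, in addition, all $T_i$ and $J_j$ are linear, then $x^*$ is the point of $\Omega$ nearest to $x_1$.*

*Proof.* First let $x_{n+1}=U_nx_n$ for $n\ge n_*$. By Lemmas 3.1 and 3.3, there are $N_j\to\infty$ with $P_{N_j}\to0$ and $Q_{N_j}\to0$. By (3.5), $\Delta_{N_j}\to0$. Hence (3.6) gives
$$\limsup_{j\to\infty}\|x_t-x_{N_j}\|^2\le4L_t,\quad\forall t\ge n_*.$$
It follows that $\|x_t-x_s\|\le2\sqrt{L_t}+2\sqrt{L_s}$. So $\{x_n\}$ is a Cauchy sequence, and its limit satisfies $\|x_t-x^*\|^2\le4L_t$. Together with (3.1), this proves (3.12). For $n\ge i$, we have $w_i\|B_ix_n\|^2\le2d_n\to0$. Thus $x^*\in\Omega$ by Lemma 2.2.

In the linear case, $R_i$ and $R_i^*$ have the same fixed points, so the range of $B_i$ is orthogonal to the subspace $\Omega$. Hence $x_1-x^*\perp\Omega$.

Now let $\{\lambda_n\}$ be summable, and let $\kappa$ be a Lipschitz constant of $F$. Since $\|Zx\|\le\|x\|$,
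$$\delta_n:=\|x_{n+1}-U_nx_n\|\le\lambda_n\mu\bigl(\|F(0)\|+\kappa\|x_n\|\bigr).$$
Since $\|x_{n+1}\|\le\|x_n\|+\delta_n$, the discrete Gronwall inequality shows that $\{x_n\}$ is bounded. Therefore $\sum\delta_n<\infty$.

By the first part, the unperturbed orbit that starts from $x_k$ at time $k$ converges to some $x^{(k)}\in\Omega$. Lemma 2.3 gives
$$\limsup_{n\to\infty}\|x_n-x^{(k)}\|\le\sum_{l\ge k}\delta_l.$$
Letting $k\to\infty$, we see that $\{x_n\}$ is a Cauchy sequence whose limit lies in the closed set $\Omega$. □

**Theorem 3.7.** *Let $H$ be infinite-dimensional, and let $\{\alpha_n\}$ be admissible with*
$$\sum_{n=1}^\infty\Bigl(\sum_{i=1}^ni^2w_i\Bigr)^{-1}<\infty.\tag{3.13}$$
*Take $C=H$ and $\Phi_j=0$. There are orthogonal linear operators $T_i$ and a point $x_1$ such that (1.1) with $\lambda_n=0$ has no strongly convergent subsequence. The same holds for any summable sequence $\lambda_n\ge0$ and $F=\eta I$, provided that $\eta>0$ is small enough.*

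*Proof.* It suffices to treat $H=L^2(\mathbb R)$. In general, we embed this space in $H$ and extend the operators by the identity. Here $Z=I$, so
$$U_n=I+\sigma\sum_{i\le n}w_i(T_i-I).$$
We construct vector fields whose full weighted sum is zero, but whose partial sums carry the bump $\psi$ to infinity.

*Step 1: speeds and positions.* Take $\{n_j\}$ from Lemma 3.4, and an integer $j_0\ge1$ to be chosen later. Let
$$I_j=\{i:2n_{j-1}<i\le n_j\},\qquad Y_j=\sum_{i\in I_j}i^2w_i\ge\tfrac12V(n_j).$$
Put $c_i=4iw_i/Y_j$ if $i\in I_j$ with $j\ge j_0$, and $c_i=0$ otherwise. In particular, $c_1=0$. Since $V(n_{l+1})\ge2V(n_l)$, for $j\ge j_0$ we have
$$\Bigl(\sum_{i>n_{j-1}}c_i\Bigr)^2\le\sum_{i>n_{j-1}}\frac{c_i^2}{w_i}=\sum_{l\ge j}\frac{16}{Y_l}\le\frac{64}{V(n_j)}.\tag{3.14}$$
Define $\nu_n=\sum_{i>n}c_i$, $p_1=0$, and $p_{n+1}=p_n+\nu_n$. For $j\ge j_0$,
$$p_{n_j}-p_{n_{j-1}}\ge\sum_{i\in I_j}(i-n_{j-1})c_i\ge\frac12\sum_{i\in I_j}ic_i=2.\tag{3.15}$$
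Thus $p_n\to\infty$.

*Step 2: the operators.* Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_i=\chi(\cdot-p_i)$ and
$$v_1=\frac1{\sigma w_1}\sum_{i\ge2}c_i\chi_i,\qquad v_i=-\frac{c_i}{\sigma w_i}\chi_i\quad(i\ge2),\qquad T_i=E_{v_i}.$$
Since $\sum c_i<\infty$, each $v_i$ is smooth and bounded, with bounded derivatives. Since $\{p_i\}$ is nondecreasing,
$$\sigma\sum_{i\le n}w_iv_i=\sum_{i>n}c_i\chi_i=\nu_n\quad\text{on }(-\infty,p_n+1].$$
The operator $G_v$ is local and depends linearly on $v$. Therefore
$$\sigma\sum_{i\le n}w_iG_{v_i}\psi_{p_n}=G_{\nu_n}\psi_{p_n}.$$
Also, $\psi_{p_{n+1}}=E_{\nu_n}\psi_{p_n}$. Applying Lemma 2.6 to each $v_i$ and to the constant $\nu_n$, we obtain
$$\|U_n\psi_{p_n}-\psi_{p_{n+1}}\|\le K_0\Bigl(\nu_n^2+\sigma\sum_{i\le n}w_i|v_i|_{p_n}^2\Bigr).\tag{3.16}$$

*Step 3: summing the errors.* Given $n$, let $j\ge j_0$ be the least index with $n<n_{j+1}$. We claim that $c_i\chi_i$ vanishes on $[p_n,\infty)$ for all $i\le n_{j-1}$. If $j=j_0$, these $c_i$ are zero. If $j>j_0$, then $n\ge n_j$, and (3.15) gives $p_i+2\le p_n$.

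In both cases, we also have $\nu_n\le\sum_{i>n_{j-1}}c_i$. With $K_1=\max_{0\le l\le2}\sup|\chi^{(l)}|$, inequality (3.14) now yields
$$\nu_n^2\le\frac{64}{V(n_j)},\qquad w_1|v_1|_{p_n}^2\le\frac{64K_1^2}{\sigma^2w_1V(n_j)},\qquad\sum_{i\ge2}w_i|v_i|_{p_n}^2\le\frac{64K_1^2}{\sigma^2V(n_j)}.$$
At most $n_{j+1}$ values of $n$ correspond to a given $j$. By (3.16),
$$\sum_{n\ge1}\|U_n\psi_{p_n}-\psi_{p_{n+1}}\|\le K_2\sum_{j\ge j_0}\frac{n_{j+1}}{V(n_j)},$$
where $K_2$ does not depend on $j_0$. Using (3.11), choose $j_0$ so that the right side is at most $1/8$.

*Step 4: the orbit.* Let $\lambda_n\ge0$ be summable, possibly zero, and let $F=\eta I$ with $\mu\eta(1+\sum\lambda_n)\le1/8$. The $n$th step of (1.1) is then a linear operator of norm at most one, which differs from $U_n$ by at most $\lambda_n\mu\eta$ in norm. For $x_1=\psi_{p_1}$, Lemma 2.3 gives
$$\|x_n-\psi_{p_n}\|\le\tfrac14,\quad\forall n\ge1.$$
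If $p_s\ge p_r+1$, the unit vectors $\psi_{p_r}$ and $\psi_{p_s}$ are orthogonal, so $\|x_s-x_r\|\ge\sqrt2-\frac12$. Since $p_n\to\infty$, no subsequence converges strongly. □

Together, the two theorems determine the threshold.

**Theorem 3.8.** (a) *Let $\{\beta_n\}$ be admissible. Every admissible sequence with $\alpha_n\le\beta_n$ is universal if and only if*
$$\sum_{n=1}^\infty\frac1{\beta_1+2\beta_2+\cdots+n\beta_n}=\infty.$$

(b) *For an admissible sequence satisfying (1.4), the following are equivalent:*

1. *$\{\alpha_n\}$ is universal;*
2. *the method (1.1), with $\lambda_n=0$ and $Z=I$, converges strongly for all orthogonal operators $T_i$ on $\ell^2$ and every $x_1$;*
3. *condition (1.3) holds;*
4. *the random walk on $\mathbb Z$ that takes each of the steps $i$ and $-i$ with probability $w_i/2$ is recurrent.*

*Proof.* (a) If the series diverges, then every admissible $\alpha_n\le\beta_n$ satisfies (1.3), and Theorem 3.6 applies. If it converges, apply Lemma 3.5 and Theorem 3.7.

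(b) Theorem 3.6 gives (3)⇒(1), and (1)⇒(2) is immediate. Lemma 2.4 and Theorem 3.7 give (2)⇒(3).

For the random walk, $1-\varphi(u)=\sum_iw_i(1-\cos iu)$. We have $1-\cos\xi\le\min\{\xi^2/2,2\}$ for all $\xi$, and $1-\cos\xi\ge\xi^2/3$ for $|\xi|\le1$. Thus
$$\frac{V(n)}{12n^2}\le1-\varphi(u)\le\frac{2W(n)}{n^2},\qquad\frac1{n+1}\le u\le\frac1n.$$
Integration gives
$$\frac14\sum_n\frac1{W(n)}\le\int_0^1\frac{du}{1-\varphi(u)}\le12\sum_n\frac1{V(n)}.$$
Now (3)⇔(4) follows from Lemmas 2.4 and 2.5. □

**Corollary 3.9.** *Let $\{\alpha_n\}$ be admissible with $\alpha_n\sim c\,n^{-a}(\log n)^b$, where $a,c>0$ and $b\in\mathbb R$. It is universal if and only if either $a>1$, or $a=1$ and $b\le1$.*

*Proof.* Condition (1.4) holds. For $a\le1$, the sum $\sum_{i\le n}i\alpha_i$ has order $n^{2-a}(\log n)^b$. For $a>1$, it is $O(n)$. Apply Theorem 3.8(b). □

**Corollary 3.10.** *Let $\{\alpha_n\}$ be admissible and satisfy (1.4). Let $\lambda_n\in(0,1)$, $\lambda_n\to0$, and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. In an infinite-dimensional Hilbert space, (1.1) converges strongly for all symmetric data, all $F$ as in Theorem 1.1, and every $x_1$ if and only if $\sum\lambda_n=\infty$ or (1.3) holds.*

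*Proof.* Sufficiency follows from Theorems 1.1 and 3.6. Necessity follows from Lemma 2.4 and Theorem 3.7. □

*Remark 3.11.* (1) When $\sum\lambda_n<\infty$, the limit belongs to $\Omega$, but it need not solve the variational inequality of Theorem 1.1.

(2) Firm nonexpansiveness does not change the threshold. Apply Theorem 3.7 with $\sigma/2$ in place of $\sigma$, and then use the mappings $(I+T_i)/2$ with relaxation $\sigma$. The operators $U_n$ stay the same.

(3) Assumption (1.4) cannot simply be deleted from Theorem 3.8(b). We first show that $\{\alpha_n\}$ is universal if $V(N^2+N)\le N$ for infinitely many $N$.

For such $N$, we have $P_N\le L_N$ and $N(\alpha_N-\alpha_{N^2+N})\le1$. Choose $R\in\{N,2N,\dots,N^2\}$ with $\sum_{R\le s<R+N}d_s\le L_N/N$. Then $D(R,R+h)\le2L_N$ for $h\le N$, by (3.1). Sum (3.2) with $s=r+h$ over $N\le r<R$ only, and use (3.7). This gives
$$\Delta_N^2\le10L_N+6M\sqrt{L_N}.$$
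Convergence now follows from (3.6), as before.

For an example, start with $w_i=2^{-i-1}$ and add the mass $2^{-k-1}$ at $i=l_k$ for each $k\ge1$. Here $l_1=2$ and $l_{k+1}>N_k^2+N_k$, with $N_k=l_k^2+3$. Then $V(N_k^2+N_k)\le N_k$, so the sequence is universal. However, $\alpha_n\ge c/\log n$ for some $c>0$ and all $n\ge2$, so (1.3) fails.

Theorems 3.6 and 3.7 leave undecided only those individual sequences for which both (1.3) and (3.13) fail.

## 4. Application

We first consider a multiobjective least squares problem with infinitely many affine constraints. Let $M_1,\dots,M_m$ be bounded linear operators on $H$, let $b_j\in H$, and put $h_j(x)=\frac12\|M_jx-b_j\|^2$. Let $T_1,T_2,\dots$ be affine nonexpansive mappings. Their linear parts need not be self-adjoint and need not commute. The problem is
$$\min\,\bigl(h_1(x),\dots,h_m(x)\bigr)\quad\text{subject to}\quad T_ix=x,\ \forall i\ge1.\tag{4.1}$$
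Take $C=H$ and $\Phi_j(x,y)=h_j(y)-h_j(x)$. The resolvents, with parameters $\rho_j>0$, are
$$J_jx=(I+\rho_jM_j^*M_j)^{-1}(x+\rho_jM_j^*b_j).$$
The set $\Omega$ consists of the feasible points that minimize every $h_j$ over $H$. Each such point solves (4.1).

**Theorem 4.1.** *Assume that $\Omega\ne\emptyset$ and that $\{\alpha_n\}$ is admissible and satisfies (1.3), for example $\alpha_n=1/(n+1)$. Then the sequence*
$$x_{n+1}=\alpha_nx_n+\sigma\sum_{i=1}^nw_iT_ix_n+(1-\alpha_n)(1-\sigma)\sum_{j=1}^m\gamma_jJ_jx_n$$
*converges strongly to the point of $\Omega$ nearest to $x_1$.*

*Proof.* Fix $c\in\Omega$. The mappings $x\mapsto T_i(c+x)-c$ and $x\mapsto J_j(c+x)-c$ are linear, and $h_j(c+x)=h_j(c)+\frac12\|M_jx\|^2$ is even in $x$. The coefficients of the iteration add up to one, so $x_n-c$ is generated by these translated data. Apply Theorem 3.6. □

Our second application is a mean ergodic theorem. Let $\mathcal G$ be a group generated by $g_1,g_2,\dots$, with identity $e$, and consider the finitely supported probability measures
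$$\mathfrak m_n=\bigl(1-\sigma(1-\alpha_n)\bigr)\delta_e+\sigma\sum_{i=1}^nw_i\delta_{g_i}.$$
For a unitary representation $\pi$, write $\pi(\mathfrak m)=\sum_g\mathfrak m(g)\pi(g)$.

**Theorem 4.2.** *Let $\{\alpha_n\}$ be admissible. If (1.3) holds, then, for every unitary representation $\pi$ of $\mathcal G$, the operators $\pi(\mathfrak m_n*\cdots*\mathfrak m_1)$ converge strongly to the orthogonal projection onto the invariant vectors. If $\mathcal G$ is free on $g_1,g_2,\dots$ and (1.4) holds, then this conclusion is equivalent to (1.3).*

*Proof.* Regard the representation space as a real Hilbert space, and take $T_i=\pi(g_i)$ and $Z=I$. Then $\pi(\mathfrak m_n)=U_n$, so Theorem 3.6 gives the first assertion.

If (1.4) holds and (1.3) fails, then (3.13) holds by Lemma 2.4. Send the free generator $g_i$ to the complexification of the operator $T_i$ from Theorem 3.7. This defines a unitary representation for which strong convergence fails. □

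## References

[1] S. Wang, Y. J. Cho, and X. Qin, "A new iterative method for solving equilibrium problems and fixed point problems for infinite family of nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2010, Article ID 165098, 2010.

[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[3] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[4] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.

[5] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

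[6] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[7] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples," *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[8] J.-B. Baillon, "Quelques propriétés de convergence asymptotique pour les contractions impaires," *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, vol. 283, pp. 587–590, 1976.

[9] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston Journal of Mathematics*, vol. 4, pp. 1–9, 1978.

[10] J. Peypouquet and S. Sorin, "Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time," *Journal of Convex Analysis*, vol. 17, pp. 1113–1163, 2010.

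[11] H. Ando, "Notes on a conjecture by Paszkiewicz on an ordered product of positive contractions," arXiv:2404.17131, 2024.

[12] H. Ando, Y. Miyamoto, and N. Ozawa, "Proof of the Paszkiewicz conjecture about a product of positive contractions," arXiv:2405.10770, 2024.

[13] R. Eskandari and M. S. Moslehian, "Convergence of random products of countably infinitely many projections," arXiv:2405.04848, 2024.

[14] L. A. Shepp, "Symmetric random walk," *Transactions of the American Mathematical Society*, vol. 104, pp. 144–153, 1962.

[15] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

[16] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[17] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel Journal of Mathematics*, vol. 219, pp. 271–286, 2017.

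[18] K. L. Chung and W. H. J. Fuchs, "On the distribution of values of sums of random variables," *Memoirs of the American Mathematical Society*, no. 6, 1951.
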